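# Hysteresis in the Andreev conductance of a slowly driven Coulomb gas

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $N$ transmission eigenvalues of a time-reversal symmetric chaotic metal–superconductor junction form a Coulomb gas. We let this gas perform Dyson's Brownian motion while a bias conjugate to the Andreev conductance is varied over a time $\tau$. For $N,\tau\to\infty$ with $N^{-1}\ln\tau\to a<\infty$, and a start in equilibrium or in a suitably prepared metastable state, we prove convergence to an explicit hysteresis law. For $a=0$ the branches of the loop are algebraic. The descending branch is exactly the two-band density found by Damle, Majumdar, Tripathi and Vivo, which we show is not the equilibrium state. If $N\to\infty$ is taken first, a gas driven along either two-band branch lags behind it by an amount proportional to $\tau^{-2/3}$, and we compute the coefficient.

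***Introduction*** – Rare values of the transport coefficients of a chaotic conductor are described by the Coulomb gas of its transmission eigenvalues. For a time-reversal symmetric cavity with $N$ modes in each lead, these have a density proportional to $\prod_{i<j}|T_i-T_j|\prod_iT_i^{-1/2}$. When one lead is superconducting, the conductance per mode is [1]
$$g_N=\frac2N\sum_i\xi_i^2,\qquad \xi_i=\frac{T_i}{2-T_i}.$$
Damle, Majumdar, Tripathi and Vivo [2] studied the large deviations of $g_N$ and obtained four saddle-point densities $\rho_I,\dots,\rho_{IV}$. In the third, the gas splits into two bands.

To reach a rare conductance, in a simulation for example, one tilts the ensemble and changes the tilt slowly. Does the gas then follow its equilibrium state? Its energy is strictly convex in the density, so the equilibrium is unique and there is no first-order transition. The answer is nevertheless no. In this Letter we determine what the gas does instead.

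Write $T_i=\sin^2(\theta_i/2)$ with $0\le\theta_1\le\dots\le\theta_N\le\pi$. The ensemble with bias $s$ (called $-C_1$ in [2]) is
$$d\mu_s\propto e^{-\Phi+Ns\sum\xi_i^2}d\theta,\qquad \Phi=-\sum_{i<j}\ln(T_j-T_i)-\sum_i\ln\cos\frac{\theta_i}2 .\tag1$$
We study its Langevin dynamics, with reflection at $\theta_1=0$ and time $t\in[0,1]$ measured in units of the sweep duration $\tau$:
$$d\theta=\sqrt{2\tau/N}\,d\mathbf w+\tau\Big[-N^{-1}\nabla\Phi+s(t)\nabla\sum_i\xi_i^2\Big]dt .\tag2$$
Here $\mathbf w$ is a standard Brownian motion. Let $L_N$ be the empirical measure of the $\xi_i$ and $F_N$ its distribution function. The distance between measures with distribution functions $F,\tilde F$ is $\int_0^1|F-\tilde F|\,d\xi$.

Put $c_*=(\sqrt{34}-2)/12$ and $s_2=4\sqrt2/[(1+c_*)(1+4c_*-8c_*^2)]\approx2.93$. We will show that for $s\le s_2$ the equilibrium is the only stationary state of the large-$N$ gas. For $s>s_2$ the stationary states are
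$$\rho(\xi)=\frac{2s}{\pi}\frac{|\xi-c|(\xi+d)}{1+\xi}\sqrt{\frac{(\xi-A)(\xi-B)}{\xi(1-\xi)}}\quad\text{on }[0,A]\cup[B,1],\tag3$$
where $0\le A\le c\le B$, $A<B$, and
$$\begin{gathered}d=c+\tfrac12(A+B+1)>1,\qquad c^2+d^2+\tfrac12(A^2+B^2)=\tfrac32,\\ s^{-1}=(1+c)(d-1)\sqrt{2(1+A)(1+B)} .\end{gathered}\tag4$$
Their conductance is
$$g=2-s\left[c^4+d^4+\tfrac12(A^4+B^4)-\tfrac32\right].\tag5$$
At fixed $s$ they form a family $\rho_{s,m}$, labelled by the mass $m$ of the left band.

The effective potential $U(\xi)=-s\xi^2-\int\ln|T(\xi)-T(\xi')|\,d\rho(\xi')$ is constant on each band and peaks at $c$. The barriers for a charge to cross the gap are
$$b_\to=U(c)-U(A),\qquad b_\leftarrow=U(c)-U(B).$$
Given $a\ge0$, call a state *$a$-stable* if neither of the following holds:
$$b_\leftarrow<\min(a,b_\to);\qquad\qquad m>0\ \text{ and }\ b_\to<\min(a,b_\leftarrow).\tag6$$
The $a$-stable states form an interval $m_-(s)\le m\le m_+(s)$ that contains the equilibrium. For $s\le s_2$ we call the equilibrium $a$-stable and set $m=m_\pm=m_*$, where $m_*$ is the equilibrium mass of $[0,c_*]$ at $s=s_2$.

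**Theorem 1.** *Let $s(t)$ be continuous, and monotone on each interval of a finite partition $0=t_0<t_1<\dots<t_J=1$. Let $N\to\infty$ with $\tau\to\infty$ and $N^{-1}\ln\tau\to a\in[0,\infty)$. Assume that the initial law has relative entropy $O(N^2)$ with respect to $\mu_0$, and that $L_N(0)$ converges in probability to an $a$-stable state $\rho_{s(0),m(0)}$. (Both hold for the initial law $\mu_{s(0)}$.) Then $L_N(t)\to\rho_{s(t),m(t)}$ uniformly on $[0,1]$, in probability, where*
$$m(t)=\operatorname{median}\{m_-(s(t)),\,m(t_j),\,m_+(s(t))\},\qquad t_j\le t\le t_{j+1}.\tag7$$
*For $s>s_2$, one has $m_-(s)<m_+(s)$ exactly when $a$ is smaller than the barrier $b_\to$ of the equilibrium state.*

For subexponential sweeps ($a=0$) the loop is explicit.

* **Descending from $m=0$.** The gas keeps a single band ($A=0$) down to $s_3\approx3.62$. It then follows the branch $c=B$ down to $s_2$. These are exactly the densities $\rho_{IV}$ and $\rho_{III}$ of [2], with transitions at the conductances $g_3\approx1.649$ and $g_2\approx1.411$ given there.
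* **Ascending from $s\le s_2$.** The gas follows the branch $c=A$, and the left band never disappears. At $s_3$ the conductance is only about $1.54$.

On $\rho_{III}$ we have $U(B)-U(A)=b_\to>0$, whereas an energy minimizer must have the same $U$ on both bands [3]. So $\rho_{III}$ is not the equilibrium density, and $g_3$ is a spinodal point. In equilibrium the left band vanishes near $g=1.72$. This is a numerical value, and no numerical values enter the proofs.

On either branch one edge is at $c$, where the density vanishes with exponent $3/2$. Call the other inner edge $\ell$. Charges spill over the edge $c$, and this determines the correction at finite sweep rate.

**Theorem 2.** *Let $s(t)$ be $C^1$. Assume either $\dot s<0$ with values in $(s_2,s_3)$, and take the branch $c=B$; or $\dot s>0$ with values in $(s_2,\infty)$, and take the branch $c=A$. Let $L_N(0)$ converge in probability to the state of that branch at $s(0)$. Fix $t\in(0,1]$, and let $c,\ell,d,m,g$ be the branch values at $s(t)$. If $N\to\infty$ and then $\tau\to\infty$, then in probability*
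$$\tau^{2/3}\,[g_N(t)-g]\longrightarrow\frac{6s(c-\ell)(d^2-c^2)}{1+c}\left(\frac{\pi|\dot m|}{2s^2|c-\ell|(c+d)^2}\right)^{2/3}.\tag8$$

Biane and Speicher [4] showed that the $N=\infty$ dynamics in a fixed deep double well need not reach equilibrium. Donati-Martin, Groux and Maïda [5] proved that it does in a shallow quartic one. We follow them in classifying stationary states by counting zeros.

The closest driven result that we know is due to Herrmann, Niethammer and Velázquez [6]. They derived rate-independent hysteresis for a Fokker–Planck equation whose particles interact only through a constraint. Like them, we combine a dissipation bound with a stability estimate. Here the interaction is singular, and the particle number also sets the temperature. The use of order preservation in hysteresis goes back to [7]. The current-carrying states behind Theorem 2 are modelled on those of Allez and Dumaz for a cubic potential [8]. The exponent $2/3$ is familiar from a single bistable variable [9].

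***Stationary states of the Coulomb gas*** – The energy is
$$E_s[\rho]=-s\int\xi^2d\rho-\tfrac12\iint\ln|T-T'|\,d\rho\,d\rho .$$
It is lower semicontinuous and strictly convex. Its minimizer, the equilibrium, is characterized by $U$ being minimal on the support [3].

Let $V'(z)=(1+z)^{-1}-2sz$. We call a probability measure $\rho$ on $[0,1]$ *stationary* if
$$\Lambda_\psi[\rho]=\frac12\iint\frac{\psi(x)-\psi(x')}{x-x'}d\rho\,d\rho-\int\psi V'd\rho$$
vanishes for all smooth $\psi$ with $\psi(0)=\psi(1)=0$. The equilibrium is stationary.

Put $y(z)=V'(z)-\int d\rho(x)/(z-x)$. The choice $\psi(x)=x(1-x)/(z-x)$ shows that $P=z(z-1)(1+z)^2y^2$ is a real polynomial. Expansion at $\infty$ and at $-1$ gives
$$P=4s^2z^3(z-1)(1+z)^2+p(z),\qquad P(-1)=2,\qquad 2s(g-2)=p_2-p_3,\tag9$$
where $p=\sum_{k\le3}p_kz^k$. Hence $\rho$ has density $\pi^{-1}\operatorname{Im}y(x+i0)$, supported on finitely many bands. Its density in the variable $\theta$ is bounded. Also $U'=\operatorname{Re}y$ vanishes on the bands, and $y$ vanishes at every edge in $(0,1)$.

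For $s\le0$ we have $y'>0$ on $[0,1]$ off the support. So there is one band and $U$ increases away from it, which means that $\rho$ is the equilibrium.

For $s>0$, $y$ changes sign on $(-\infty,-1)$. Thus $P$ has a double zero $-d<-1$, and four zeros remain. The support contains $1$, since $y<0$ at and beyond its right end otherwise. At simple edges, positivity of $\rho$ makes $y$ positive just to the right of a band and negative just to the left of one. There are three cases.

* There is a gap $(A,B)$ between two bands. Either one edge is a triple zero of $P$, or $y$ vanishes in the gap. The four zeros are therefore $A,B,c,c$ with $c\in[A,B]$, and the support is $[0,A]\cup[B,1]$.
* The support is $[B,1]$ with $B>0$. Since $P(0)=0$ and $y(0)>0$, the same conclusion holds with $A=0$.
* The support is $[0,1]$. Then $U$ is constant, so $\rho$ is the equilibrium, with the density $\rho_{II}=[\sqrt2/(1+\xi)-s(1+4\xi-8\xi^2)/4]/\pi\sqrt{\xi(1-\xi)}$ of [2]. This is nonnegative exactly when $s\le s_2$.

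In the first two cases,
$$y=-2s\frac{(z-c)(z+d)(z-A)(z-B)}{(1+z)\sqrt R},\qquad R=z(z-1)(z-A)(z-B),\tag{10}$$
with $\sqrt R\sim z^2$ at infinity. The conditions $y=-2sz+O(z^{-2})$ and $\operatorname{Res}_{-1}y=1$ are (4), and the $z^{-3}$ term gives (5). Conversely, under (4) the function $V'-y$ is the Cauchy transform of the stationary probability density (3). We need four facts about these states.

*(a) The two branches.* If $c$ is an edge, (4) becomes
$$15c^2+6c\ell+3\ell^2+6c+2\ell=5,\qquad 2d=3c+\ell+1,\qquad s^{-2}=2(1+c)^3(1+\ell)(d-1)^2 .$$
As $c$ increases from $0$ to $(2\sqrt{21}-3)/15$, $\ell$ decreases from $1$ to $0$. They coincide at $c_*$, where (3) is $\rho_{II}$ at $s_2$. Along this curve,
$$\partial_cd=\frac{3(\ell-c)}{3c+3\ell+1},\qquad \partial_c\ln[(1+c)^3(1+\ell)]=\frac{3+3\ell+5c}{(1+c)(1+\ell)}\,\partial_cd .$$
So $s$ is a smooth coordinate on each branch. Its range is $(s_2,\infty)$ on $c=A$. On $c=B$ its range is $(s_2,s_3]$, where $s_3$ is defined by $\ell=0$.

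Differentiating (10) along a branch gives $\partial_sy=-2(z-z_1)(z-z_2)(z-c)/\sqrt R$, with no pole at $-1$. The condition $\partial_sy=-2z+O(z^{-2})$ gives $2(z_1^k+z_2^k)=1+\ell^k-c^k$ for $k=1,2$. Hence
$$8z_1z_2=-1+(c-\ell)(2d-3)<0,$$
because $1<d<\sqrt{3/2}$. Say $z_1<0<z_2$. On both bands $\partial_s\rho$ has the sign of $x-z_2$. Its integral is zero, so $z_2<1$. It follows that the distribution function $F$ satisfies
$$\partial_sF(x)\big/\sqrt{x(1-x)}\ \text{ is continuous and strictly negative on }[0,1]\tag{11}$$
along either branch, as long as $A>0$. In particular $m$ decreases with $s$ on both branches, starting from $m_*$.

*(b) Fixed bias.* At fixed $s$, equations (4) define a smooth curve with tangent
$$\delta A=\frac{2(1+A)(B-c)}{(B-A)(A+d)},\qquad\delta B=\frac{2(1+B)(c-A)}{(B-A)(B+d)},\qquad\delta c=-\frac{1+c}{c+d}.$$
To check this, give $(x_i)=(A,B,c,-d)$ the weights $(w_i)=(\frac12,\frac12,1,1)$. Then (4) fixes the weighted sums of $x_i$, $x_i^2$ and $\ln|1+x_i|$. These constraints have rank three. Their linearization is solved by $w_i\delta x_i=\kappa(1+x_i)/\prod_{j\ne i}(x_i-x_j)$, with $\kappa=(c-A)(B-c)$.

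Moving forward, $B-c$ increases and $c-A$ decreases until $c=A$. Moving backward, the curve leaves the allowed region at $c=B$ or $A=0$. By (a), the gapped states therefore form a single arc if $s>s_2$, and there are none if $s\le s_2$. The arc starts on the branch $c=B$ if $s\le s_3$, and at $A=0$ otherwise.

Partial fractions give $\delta y=2s\kappa/\sqrt R$. Thus $\delta\rho$ is positive on the left band and negative on the right one, and $\delta y<0$ in the gap. So $m$ parametrizes the arc. As $m$ increases, $F$ is pointwise nondecreasing, $b_\to$ and $g$ strictly decrease, and $b_\leftarrow$ strictly increases.

*(c) Fixed mass.* For $0<A<c<B$, the pair $(s,m)$ is a local coordinate system. At fixed $m$ let $\phi=\partial_sF$, a continuous function that vanishes off the bands. Then
$$\partial_sy(z)=-2z+\int\frac{\phi(x')\,dx'}{(z-x')^2}.$$
Inside a band $\operatorname{Re}y=0$, so $\mathrm{Pr}\!\int_{\mathbb R}[\phi(x')-\phi(x)](x-x')^{-2}dx'=2x>0$, where $\mathrm{Pr}$ denotes the principal value. This excludes a positive maximum of $\phi$. Hence $\phi\le0$, and $\partial_sy<0$ in the gap. Thus $b_\to$ is nonincreasing and $b_\leftarrow$ is nondecreasing in $s$. By continuity this holds for $m=0$ too.

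*(d) Stable states.* The equilibrium has $b_\to=b_\leftarrow$, or else $m=0$ and $b_\to\le b_\leftarrow$. So it is $a$-stable, and by (b) the $a$-stable states form an interval $[m_-,m_+]$.

If $m<m'$ are both stable, (b) and (6) give $b_\to(m)>\min(a,b_\leftarrow(m'))$ and $b_\leftarrow(m')>\min(a,b_\to(m))$. This forces both barriers to exceed $a$. Therefore
$$m_-\le m<m_+\ \Rightarrow\ b_\to>a,\qquad\quad m_-<m\le m_+\ \Rightarrow\ b_\leftarrow>a.\tag{12}$$
Conversely, if the equilibrium has $b_\to>a$, nearby states on the arc are stable. This proves the last assertion of Theorem 1.

The functions $m_\pm$ are nonincreasing. Suppose that $s<s'$ and $m=m_+(s')>m_+(s)$. By (a), a state of mass $m$ exists for every bias in $[s,s']$. It satisfies the second condition in (6) at $s$, hence by (c) at $s'$, a contradiction. The argument for $m_-$ is the same.

Finally, the stationary pairs $(s,\rho)$ form a closed set on which $m$ is continuous, as are $A,c,B$ and the barriers when $s>s_2$. The conditions (6) are open. So the $a$-stable pairs with $s$ in a compact interval form a compact set.

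***Order and reversibility*** – We have $T_j-T_i=\sin\frac{\theta_j-\theta_i}2\sin\frac{\theta_j+\theta_i}2$. So $\Phi$, extended by $+\infty$ outside the ordered chamber, is convex and lower semicontinuous. For such potentials (2) has a unique strong solution [10]. In it $\nabla\Phi\,dt$ is replaced by the increment $dk$ of a process of bounded variation, with
$$\langle\alpha-\theta,dk\rangle\le[\Phi(\alpha)-\Phi(\theta)]\,dt\quad\text{for all continuous paths }\alpha.\tag{13}$$
At constant bias the process is reversible for $\mu_s$. Its Dirichlet form is the closure of $\mathcal D(f)=(\tau/N)\int|\nabla f|^2d\mu_s$. This is proved in [11] for convex potentials, and the smooth tilt is added by Girsanov's formula. These facts persist under convex constraints. For the stationary process and Lipschitz $f$, the Kipnis–Varadhan inequality [12] gives
$$\mathbb P\Big(\sup_{t\le1}|f(\theta(t))|\ge1\Big)\le3\Big[\int f^2d\mu_s+\mathcal D(f)\Big]^{1/2}.\tag{14}$$

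Each pair term of $\Phi$ has a nonpositive mixed derivative, so
$$\Phi(\theta\wedge Y)+\Phi(\theta\vee Y)\le\Phi(\theta)+\Phi(Y).\tag{15}$$
Let $Y$ be a solution with the same noise and a larger bias. Use (13) for $\theta$ with $\alpha=\theta\wedge Y$, and for $Y$ with $\alpha=\theta\vee Y$. Since $\partial_\theta\xi^2$ is nonnegative and Lipschitz, (15) gives $d|(\theta-Y)^+|^2\le C\tau|(\theta-Y)^+|^2dt$. Thus the order $\theta\le Y$ is preserved.

The same proof works if $Y$ is reflected upwards at floors $Y_i\ge f_i$. It also works if the top particles of $Y$ are pinned at $\pi$, with the terms involving only pinned particles dropped from its potential.

***Pinning*** – We first show that the gas cannot drift across a barrier higher than $a$. In this section and the next two, $N$ and $\tau$ are as in Theorem 1.

**Lemma 1.** *Let $\rho$ be stationary at bias $s_0$, with distribution function $F$. Assume that (i) $\rho$ is the equilibrium, or (ii) $b_\to>a$. In case (ii) fix $A<x_0<x_1<x_2<x_3<c$ with $U(x_2)-U(x_1)>a$. For each $\varepsilon>0$ there is $\delta>0$ with the following property. Suppose $F_N(\cdot,0)\ge F-\delta$. Then with probability tending to one, uniformly in the initial configuration, and for as long as $s(t)\le s_0+\delta$,*
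$$F_N(\cdot,t)\ge F-\varepsilon,\quad\text{and in case (ii)}\quad F_N(x_3,t)\ge\min\{F_N(x_0,0),\,m+\delta/2\}.\tag{16}$$
*The mirror statement, with upper bounds on $F_N$, holds if $\rho$ is the equilibrium, or if $b_\leftarrow>a$ and $m>0$.*

*Proof.* We build a stationary process $Y$ above $\theta$, describing positions by the coordinate $\xi$. Let $q$ be the quantile function of $\rho$. Set $k=0$ in case (i), and $k=\min\{NF_N(x_0,0),\lfloor(m+\delta)N\rfloor\}$ in case (ii). Give $Y$ the bias $s_0+\delta$ and the following constraints.

* The top $n=\lceil2\delta N\rceil$ particles are pinned at $\xi=1$.
* Each remaining particle $i$ has the floor $q(i/N+\delta)$. For $i\le k$ this floor is lowered to $x_0$ if it exceeds $x_0$.
* If $k\ge1$, particle $k$ has the ceiling $x_3$.

Start $Y$ from its Gibbs measure $\nu$. The floors lie above the initial configuration, so $\theta\le Y$ until the ceiling is touched.

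*Concentration.* As $\delta\to0$, the constraints confine the empirical measure of the free particles to closed sets shrinking to
$$\mathcal K=\{\tilde\rho:\ \tilde F\le F,\ \text{and in case (ii) }\tilde F(x_3)\ge m\}.$$
The unique minimizer of $E_{s_0}$ on $\mathcal K$ is $\rho$. In case (ii) this follows from strict convexity and
$$\int U\,d(\tilde\rho-\rho)=\int U'(F-\tilde F)\,dx\ge0 .$$
Indeed, $U'=0$ on the bands, $U'>0$ on $(A,x_3)$, and $\tilde F=F$ on $[x_3,B]$.

The pinned particles contribute factors $(1-T_i)^n\le1$. So the usual Coulomb gas upper bound [13] applies. There is $\gamma_0>0$ such that, for small $\delta$ and large $N$, the allowed configurations at distance at least $\varepsilon$ from $\rho$ have total weight at most $e^{-N^2(E_{s_0}[\rho]+2\gamma_0)}$.

To bound the normalization from below, sample particle $i$ from $N\rho$ restricted to the cell $[q(i/N+\delta),q((i+1)/N+\delta)]$. Make an exception for those $i\le k$ whose cell is not in the left band. There are $O(\delta N)$ of them, and we sample them uniformly from consecutive equal cells of $[x_0,x_3]$. All constraints then hold. The mean density is bounded in $\theta$ and is within $O(\delta)$ of $\rho$ in total variation. The entropy cost is $O(N\ln N)$. Jensen's inequality gives the lower bound $e^{-N^2(E_{s_0}[\rho]+\gamma_0)}$ for small $\delta$. Hence
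$$\nu(\text{distance to }\rho\ge\varepsilon)\le e^{-\gamma_0N^2}.$$

*The ceiling.* Choose $\gamma>0$ with $U(x_2)-U(x_1)>a+3\gamma$. We may take $\varepsilon$ small. For configurations within $\varepsilon$ of $\rho$, the weight of one particle at $x$, given the others, is then at most $e^{-N(U(x)-\gamma)}$, by upper semicontinuity of the logarithmic potential. By Jensen's inequality, its average over $[x_0,x_1]$ is at least $e^{-N(U(x_1)+\gamma)}$.

Moving particle $k$ from $[x_2,x_3]$ to $[x_0,x_1]$ and relabelling respects the constraints, because the first $k$ floors are at most $x_0$. Therefore
$$\nu(\xi_k\ge x_2)\le CNe^{-N(a+\gamma)}+e^{-\gamma_0N^2}.$$

Now apply (14) to $Y$ and a function $0\le f\le1$ with bounded Lipschitz constant. Take $f=0$ when the distance to $\rho$ is at most $\varepsilon$ and $\xi_k\le x_2$. Take $f=1$ when the distance is at least $2\varepsilon$ or $\xi_k=x_3$. Since $\tau=e^{aN+o(N)}$, the right side of (14) tends to zero. So, with probability tending to one, $Y$ stays near $\rho$ and never touches the ceiling.

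As $F$ is continuous, closeness to $\rho$ implies uniform closeness of distribution functions. The order $\theta\le Y$ now gives (16), after renaming $\varepsilon$. The mirror proof exchanges floors and ceilings and pins particles at $0$. ∎

***Relaxation*** – We next show that small dissipation forces the gas into a stable state.

**Lemma 2.** *Let $s_N\to s$, $\int f^2d\mu_{s_N}=1$ and $\mathcal D(f)=O(N^2)$. Under $f^2\mu_{s_N}$, the distance from $L_N$ to the $a$-stable states at bias $s$ tends to zero in probability.*

*Proof.* We may take $f$ smooth. The vector field $\sum_i\psi(\xi_i)\partial_{\xi_i}$ is smooth in $\theta$ and tangent to the walls. It has length $O(\sqrt N)$, and its divergence with respect to $\mu_{s_N}$ is $N^2\Lambda_\psi[L_N]+O(N)$. Integrating by parts against $\Lambda_\psi f^2$ gives
$$\int\Lambda_\psi^2f^2d\mu_{s_N}=O(N^{-1}+\tau^{-1/2}).$$
So every limit law of $L_N$ is carried by stationary states. It remains to show that a state $\rho$ satisfying one of the conditions (6) has a neighbourhood $\mathcal N$ whose probability tends to zero. We treat $b_\leftarrow<\min(a,b_\to)$. The other case is its mirror image.

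Work in the coordinate $\theta$, and let $\alpha,\beta$ correspond to $A,B$. Fix a small $\eta>0$, then a small $r>0$, then a small $\mathcal N$. Call a particle *near* if it lies in $[\alpha-r,\beta+2r]$. For large $N$, configurations in $\mathcal N$ have at most $CrN$ near particles, and at least one lies in $[\beta,\beta+r]$.

The weight of a particle at $x\in[\alpha,\beta+r]$ has two factors. The one-body terms and the particles that are not near give a factor between $e^{-N(U(x)+\eta)}$ and $e^{-N(U(x)-\eta)}$. The near particles give $\prod_j|T(x)-T_j|$. This product is at most one and is log-concave between consecutive particles.

The average over $[\alpha,\alpha+r]$ of minus the logarithm of the product is at most $CNr\ln(1/r)$. Hence the product is at least $e^{-\eta N}$ on a set of points $u_0\in[\alpha,\alpha+r]$ of measure at least $r/2$. Choose such a $u_0$. Let $u_n$ be the first particle in $[\beta,\beta+r]$, and let $u_1<\dots<u_n$ be all the particles in $(u_0,u_n]$.

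Slide $u_1$ to $u_0$, then $u_2$ to $u_1$, and so on. No particles cross, and the final configuration $\theta'$ is $\theta$ with $u_n$ replaced by $u_0$. After step $l$ the configuration is $\theta\cup\{u_0\}\setminus\{u_l\}$. Its weight relative to $\theta$ is at least
$$\exp N[U(u_l)-U(u_0)-3\eta].$$
During step $l$ the moving particle is at some $x\in[u_{l-1},u_l]$, and its near factor is smallest at an endpoint. So the relative weight is at least
$$\exp\big(-N[U(x)-U(u_l)+U(u_0)-U(u_{l-1})+5\eta]\big).$$

On $[\alpha,\beta+r]$ the function $U$ rises from its minimum $U(\alpha)$ to the peak and then falls to $U(\beta)$. Thus $U(u_0)-U(u_{l-1})\le\eta$ and $U(x)-U(u_l)\le b_\leftarrow$. The relative weight is therefore at least $e^{-N(b_\leftarrow+6\eta)}$ along the path, and at least $e^{N(b_\to-b_\leftarrow-4\eta)}$ at its end.

Integrate $f(\theta)^2\le2f(\theta')^2+2\pi\int_{\rm path}|\nabla f|^2$ over $u_0$ and against $\mu_{s_N}$ on $\mathcal N$. The maps $(\theta,u_0)\mapsto(\theta',u_n)$ and $(\theta,u_0,x)\mapsto(\text{current configuration},u_{l-1},u_l)$ are piecewise permutations of coordinates, with $O(N^3)$ pieces. This gives
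$$\int_{\mathcal N}f^2d\mu_{s_N}\le C_rN^3\Big[e^{-N(b_\to-b_\leftarrow-4\eta)}+e^{N(b_\leftarrow+6\eta)}\frac N\tau\mathcal D(f)\Big],$$
which tends to zero for small $\eta$. ∎

***The hysteresis loop*** – We now prove Theorem 1. At each $N$, replace $s(t)$ by a step function of no greater variation. By (13) and Gronwall's inequality, it can be chosen so fine that both the bias and the trajectory change by at most $1/N$.

Let $f_t^2$ be the density of $\theta(t)$ with respect to the current Gibbs measure. Between steps the relative entropy decreases at rate at least $4\mathcal D(f_t)$. At a step it changes by $O(N^2|\Delta s|)$. Hence $\int_0^1\mathcal D(f_t)\,dt=O(N^2)$, and every interval of fixed length contains a time at which Lemma 2 applies.

Next, a gas that starts near an $a$-stable state stays near it while the bias changes little. If $m_-=m_+$, this is case (i) of Lemma 1 and its mirror. If $m_-<m<m_+$, it is case (ii) and its mirror, by (12). If $m=m_+>m_-$, the mirror statement still applies. For the other bound we apply Lemma 1 to a state with slightly smaller $m$, whose distribution function lies below $F$ by (b). The endpoint $m_-$ is treated in the same way.

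By compactness this stability is uniform over the stable states in the range of the bias. Apply it at $t=0$ and, by the Markov property, on a fine grid of times supplied by Lemma 2. It follows that the paths $L_N(\cdot)$ are tight. Every limit is a continuous path $\rho_{s(t),m(t)}$ of $a$-stable states.

Where $m<m_+$ we have $b_\to>a$, and the points $x_0,x_3$ of Lemma 1 lie in the gap of all nearby states. Applied at rational times, (16) shows that $m(t)$ is nondecreasing on every interval where $m<m_+$. Likewise it is nonincreasing on every interval where $m>m_-$.

Suppose $s$ increases on $[t_j,t]$. The mass cannot rise above $m(t_j)$, because above that level it exceeds the nonincreasing function $m_-$. It cannot fall below $\min\{m(t_j),m_+(s(t))\}$, because below that level it is less than $m_+$ throughout $[t_j,t]$. Since $m(t)\le m_+(s(t))$, it equals this minimum, which is (7). Decreasing $s$ is symmetric. The limit is therefore unique, and Theorem 1 follows. ∎

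For $a=0$ every stationary state is stable, so $m_\pm$ are the ends of the arc in (b). This is the loop described in the introduction.

The loop stays open at large bias. On the branch $c=A\to0$, equation (4) gives $B=1-\frac32A+O(A^2)$, $d=1+\frac34A+O(A^2)$ and $s^{-1}\sim\frac32A$. By (4), the bracket in (5) equals $(d^2-1)^2+\frac12(1-B^2)^2-3A^2+O(A^4)$. Hence $s(2-g)\to5/3$. A rate function read off an upward sweep through $\mathcal R'(g)=s/2$ would thus give the tail $(2-g)^{5N^2/6}$, in place of the equilibrium tail $(2-g)^{N^2/2}$ of [2].

***Finite sweep rate*** – We prove Theorem 2 by trapping the gas between two states that carry a small current. At large $N$, a charge at $x$ has velocity $-\tau M\operatorname{Re}y$, where $M=(d\xi/d\theta)^2=\frac12x(1-x)(1+x)^2$. Since $P=-2My^2$, the leftward current is
$$\tau M\rho\operatorname{Re}y=-\frac{\tau}{4\pi}\operatorname{Im}P(x+i0).\tag{17}$$
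On the branch, $P$ equals $P_0=4s^2(z-c)^3(z-\ell)(z+d)^2$. Near $c$ this is $K(z-c)^3$ to leading order, with $K=4s^2(c-\ell)(c+d)^2$.

*States with a prescribed current.* Let $j(x)$ be $\sqrt{x(1-x)}$ times a polynomial having the sign of $K$ on $[0,1]$. Add to $P$ in (9) the term $4\epsilon\int_0^1j(x)(z-x)^{-1}dx$. Near $c$, the continuation of $P$ from above is $P_r-4\pi i\epsilon j$, with $P_r$ real analytic.

We require $P(-1)=2$, a real double zero near $-d$, and a double zero $\zeta=u+i\eta$ near $c$. Put $\epsilon=\lambda\eta^3$, and write the last requirement as
$$\operatorname{Re}P(\zeta)=\operatorname{Re}P'(\zeta)=\frac{\operatorname{Im}P'(\zeta)}\eta=\frac{\operatorname{Im}P(\zeta)-\eta\operatorname{Re}P'(\zeta)}{\eta^3}=0 .$$
These equations extend analytically to $\eta=0$, with corrections $O(\eta^2)$. At $\eta=0$ they read
$$P_r(u)=P_r'(u)=P_r''(u)=0,\qquad P_r'''(u)=12\pi\lambda j(u),$$
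and are solved by $P_0$, $u=c$ and $\lambda=K/2\pi j(c)$.

There are seven equations for seven unknowns: the coefficients of $p$, the real double zero, $u$ and $\lambda$. The Jacobian is invertible. Indeed, in a null vector the cubic $\delta p$ vanishes at $-1$, at $-d$ and doubly at $c$, so $\delta p=0$, and the other three components then vanish too. The implicit function theorem gives a solution analytic in $\eta$, hence in $\epsilon^{1/3}$. It is also analytic in $s$ and the coefficients of $j$.

The change $\Delta p$ is $O(\eta^2)$. It is $O(\eta^3)$ at $-1$, $-d$ and $c$, while $\Delta p'(c)=3K\eta^2+O(\eta^3)$. Therefore
$$\Delta p=3K\eta^2\frac{(z+1)(z+d)(z-c)}{(1+c)(c+d)}+O(\eta^3),\qquad\eta^3\sim\frac{2\pi\epsilon j(c)}K.\tag{18}$$

For small $\eta>0$ this solution defines a state. By Rouché's theorem the only other possible zeros of $P$ in the upper half-plane are one near $c$ and one near $\ell$. The first is at $u-2i\eta+O(\eta^2)$. The second has imaginary part asymptotic to $4\pi\epsilon j(\ell)/P_0'(\ell)<0$. Both lie below the axis.

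So $y$, defined by $P=z(z-1)(1+z)^2y^2$ and $y\sim-2sz$, is analytic off $[0,1]$ apart from its pole of residue one at $-1$. Thus $V'-y$ is the Cauchy transform of a density of mass one. Since $\operatorname{Im}P\ne0$ on $(0,1)$, this density never vanishes there and is positive. In the variable $\theta$ it extends to a smooth, even, positive density on the circle, because $\sqrt{\xi(1-\xi)}=\sqrt2\sin\theta/(3+\cos\theta)$ and $P(0),P(1)>0$.

Take $\epsilon=1/\tau$. By (17) the state carries exactly the current $j$. The last formula in (9) still holds, so by (18) its conductance exceeds the branch value by
$$\frac{6s(c-\ell)(d^2-c^2)}{1+c}\,\eta^2+O(\eta^3).\tag{19}$$

The zeros of $P$ depend analytically on the parameters. The parameter derivatives of the density therefore have at worst inverse square-root singularities, which are uniformly integrable. It follows that the derivatives of $F$ with respect to $s$, $\epsilon^{1/3}$ and the coefficients of $j$, divided by $\sqrt{x(1-x)}$, are jointly continuous down to $\epsilon=0$.

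*Trapping.* Let $F_0(x,t)$ be the distribution function along the branch, let $t_*$ be the time of interest, and fix a small $\delta>0$. By (11), $\dot F_0/\sqrt{x(1-x)}$ is continuous and has the sign of $K$. Choose currents $j^\pm(x,t)$ of the above form, polynomial in $t$, with
$$\delta|\dot F_0|\le\pm(j^\pm-\dot F_0)\le3\delta|\dot F_0| .$$
Let $F^\pm(\cdot,t)$ be the state with current $j^\pm$ at bias $s(t)\pm\sigma(t_*-t)$, for $t\le t_*$. Take the constant $\sigma>0$ small and then $\tau$ large. The continuity just noted, together with (11), gives
$$F^+(\cdot,0)\le F_0(\cdot,0)\le F^-(\cdot,0),\qquad\dot F^+\le j^+,\qquad\dot F^-\ge j^- .\tag{20}$$

Fix $\tau$, and let $q_i(t)$ be the $(i-\frac12)/N$ quantile of $F^+$ in the variable $\theta$. By (17) and (20), $\dot q_i$ is at least the large-$N$ velocity at $q_i$. This remains true when the bias is lowered to $s(t)$.

The exact force is
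$$-\partial_i\Phi(q)=\frac12\sum_{k\ne i}\Big[\cot\frac{q_i-q_k}2+\cot\frac{q_i+q_k}2\Big]-\frac12\tan\frac{q_i}2 .$$
The points $\pm q_k$ are equally spaced quantiles of a smooth positive density on the circle. So the exact drift at $q$ differs from the large-$N$ velocity by $O\big(N^{-1}\ln N+i^{-1}+(N+1-i)^{-1}\big)$. This error is bounded in Euclidean norm.

Itô's formula, (13) and (15) now give
$$\mathbb E|(\theta-q)^+|^2(t)\le\mathbb E|(\theta-q)^+|^2(0)+C_\tau\int_0^t\big(\mathbb E|(\theta-q)^+|^2+1\big)dt' .$$
The initial value is $o(N)$ by (20), so the value at $t_*$ is $o(N)$ too. Hence, as $N\to\infty$, $g_N(t_*)$ is at most the conductance of $F^+(\cdot,t_*)$ plus $o(1)$, in probability. In the same way it is at least that of $F^-(\cdot,t_*)$ minus $o(1)$.

Both states have bias $s(t_*)$, and $j^\pm(c,t_*)=\dot m\,(1+O(\delta))$. Insert this in (18) and (19), and let $\tau\to\infty$ and then $\delta\to0$. This proves (8). ∎

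***Summary*** – The Coulomb gas of the Andreev conductance has a unique equilibrium, but above the bias $s_2$ it has a continuum of stationary states. Under slow Langevin driving from a stable state, the mass of the left band changes only when a barrier falls to the level set by the sweep time. This gives the hysteresis law (7). For subexponential sweeps, the two-band solution of [2] is the state that the gas follows on the way down, and exchanging its two edges gives the state on the way up. When $N\to\infty$ first, the gas lags behind either branch according to (8). We have not treated the crossover between this lag and thermal activation when $\tau$ is a power of $N$.

**References**

[1] C. W. J. Beenakker, Rev. Mod. Phys. **69**, 731 (1997).

[2] K. Damle, S. N. Majumdar, V. Tripathi and P. Vivo, Phys. Rev. Lett. **107**, 177206 (2011); arXiv:1106.0980.

[3] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields* (Springer, 1997), Ch. I. For the condition on two bands in matrix models, see J. Jurkiewicz, Phys. Lett. B **245**, 178 (1990).

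[4] P. Biane and R. Speicher, Ann. Inst. H. Poincaré Probab. Statist. **37**, 581 (2001).

[5] C. Donati-Martin, B. Groux and M. Maïda, *Convergence to equilibrium in the free Fokker–Planck equation with a double-well potential*, arXiv:1605.09663.

[6] M. Herrmann, B. Niethammer and J. J. L. Velázquez, *Rate-independent dynamics and Kramers-type phase transitions in nonlocal Fokker–Planck equations with dynamical control*, arXiv:1212.3128.

[7] A. A. Middleton, Phys. Rev. Lett. **68**, 670 (1992); J. P. Sethna *et al.*, Phys. Rev. Lett. **70**, 3347 (1993).

[8] R. Allez and L. Dumaz, J. Stat. Phys. **160**, 681 (2015).

[9] P. Jung, G. Gray, R. Roy and P. Mandel, Phys. Rev. Lett. **65**, 1873 (1990).

[10] E. Cépa, in *Séminaire de Probabilités XXIX* (Springer, 1995), p. 86; E. Pardoux and A. Răşcanu, *Stochastic Differential Equations, Backward SDEs, Partial Differential Equations* (Springer, 2014), Ch. 4.

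[11] L. Ambrosio, G. Savaré and L. Zambotti, Probab. Theory Relat. Fields **145**, 517 (2009).

[12] C. Kipnis and S. R. S. Varadhan, Commun. Math. Phys. **104**, 1 (1986).

[13] G. Ben Arous and A. Guionnet, Probab. Theory Relat. Fields **108**, 517 (1997). We use the bound $\limsup N^{-2}\ln\int_{L_N\in\mathcal K}e^{-\Phi+Ns\sum\xi_i^2}d\theta\le-\inf_{\mathcal K}E_s$ for closed sets $\mathcal K$, which follows by truncating the logarithm as done there.
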